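\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lgg}{\log_2}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\Rh}{\widehat R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\EE}{\mathbb E}

\title{An Asymptotic Formula for the Redundancy of Binary Fano Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary Fano code is obtained by cutting the sorted list of probabilities,
recursively, as close to the middle of its mass as possible. Szewczyk proved
in 2026 that its redundancy satisfies $R<p_1+0.1302$, where $p_1$ is the
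largest probability. We determine $R$ for each individual source with small
$p_1$. We prove that
$R=\sum_ip_i\,\rho(\lgg(1/p_i))+O(p_1\lgg(4/p_1))$ with an absolute
constant, where $\rho$ has period one and $\rho(x)=2-x-2^{1-x}$ on $[0,1]$.
The order of the error is best possible for both signs. For unsorted lists
of total variation $V$ the same formula holds with error $O(\sqrt V)$, and
this order is also best possible. For a memoryless source in which some
ratio of letter probabilities has an irrational binary logarithm, the
redundancy of the Fano block code tends to $\frac32-\lgg e\approx0.0573$.
This constant has been stated for Huffman block codes, whose limit for these
sources is in fact $\lgg\lgg e-\frac12\approx0.0288$. If the
self-information of a letter is nonlattice, sorting the Fano codewords by
length closes the gap. The main proof compares the mass of each node with
its Kraft weight and counts the splits that force a codeword length away
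from the self-information.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The redundancy of Fano codes}

\IEEEPARstart{F}{ano's} method \cite{Shannon48,Fano49} lists the symbols
from the most probable to the least probable, cuts the list where the masses
of the two parts are closest, and treats both parts in the same way. Each
cut supplies one code bit. If the probabilities are
$p_1\ge\dots\ge p_n>0$ and symbol $i$ receives $\ell_i$ bits, then the code
exceeds the entropy by the redundancy
\begin{equation}\label{eq:R}
  R(\bp)\ :=\ \sum_{i=1}^np_i\,(\ell_i+\lgg p_i).
\end{equation}

For the optimal codes of Huffman \cite{Huffman52} there are two kinds of
results on this quantity. The first kind bounds it in the worst case. The
standard example is Gallager's bound $p_1+\sigma$, with
$\sigma=1-\lgg e+\lgg\lgg e\approx0.0861$ \cite{Gallager78}. The second kind
evaluates it for given sources. Gallager and Van Voorhis \cite{GV75} and
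Zaman and Pippenger \cite{ZP15} treated geometric sources, and Narimani and
Khosravifard \cite{NK14} treated typical sources on large alphabets.
Szpankowski \cite{Szp00} studied Huffman and Shannon block codes for
memoryless sources. Merhav and Szpankowski \cite{MS12} extended the analysis
of the Shannon code to Markov sources.

The general results that we know for Fano codes are of the first kind. They
begin with the bounds of Rissanen \cite{Rissanen73} and Horibe
\cite{Horibe77} for weight-balanced trees. Kraj\v{c}i, Liu, Mike\v{s}, and
Moser \cite{Krajci15} obtained $R\le1-p_n$. Szewczyk \cite{Szewczyk26}
obtained $R<p_1+4-\frac53\lgg5<p_1+0.1302$, with refinements for
$p_1\ge\frac14$. For a given source with small $p_1$, these bounds leave $R$
anywhere between $0$ and about $0.13$. Rueda and Oommen \cite{RO04} proposed
to reassign the Fano codewords in order of length, and found the result
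close to optimal in experiments.

For small $p_1$, the lower bounds in \cite[Sec.~IX]{Szewczyk26} come from
the uniform source and small modifications of it. The uniform source on $N$
symbols has redundancy $\rho(\lgg N)$, where
\begin{equation}\label{eq:rho}
  \rho(x)\ :=\ 2-x-2^{1-x}\quad(0\le x\le1),\qquad \rho(x+1)=\rho(x).
\end{equation}
This is the classical periodic term in the least external path length of a
binary tree \cite[Sec.~5.3.1]{Knuth}. It is continuous and nonnegative, and
its maximum is $\sigma$.

\subsection{Main result}

We ask whether the uniform source already describes all sources. Does a
symbol of probability $p$ cost, on average, what it would cost in a uniform
source on $1/p$ symbols? The redundancy would then be
\begin{equation}\label{eq:Rhat}
  \Rh(\bp)\ :=\ \sum_{i=1}^np_i\,\rho\Bigl(\lgg\frac1{p_i}\Bigr).
\end{equation}
The answer is yes whenever $p_1$ is small. With
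\begin{equation}\label{eq:tau}
  \tau\ :=\ p_1\lgg\frac4{p_1},
\end{equation}
our results are the following.
\begin{itemize}
\item Every source satisfies $R=\Rh+O(\tau)$ with an absolute constant.
  Outside a set of probability $O(\tau)$, the length $\ell_i$ is
  $\lfloor\lgg(1/p_i)\rfloor$ or one more (Theorem~\ref{thm:main}).
\item If the list is not sorted before it is cut, then $R=\Rh+O(\sqrt V)$,
  where $V=\sum_i|p_i-p_{i+1}|$ (Theorem~\ref{thm:unsorted}).
\item None of these three orders can be improved (Theorem~\ref{thm:sharp}).
\item The redundancy of the Fano block code is determined up to $o(1)$ for
  every memoryless source on a finite alphabet (Theorem~\ref{thm:block}).
  If the self-information of a letter is nonlattice, then the reassignment
  of \cite{RO04} comes within $o(1)$ bits per block of the Huffman code,
  while the Fano code itself does not (Theorem~\ref{thm:sort}).
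\end{itemize}

\subsection{Motivation}

A Fano codeword depends on every cut above it, so it is not evident that the
redundancy should be a sum of terms that each involve one probability.
Optimality does not lead to \eqref{eq:Rhat}. An optimal code saves code
space by rounding $\lgg(1/p_i)$ up where this is cheap, and spends that
space elsewhere in the list. Our results say that the Fano code makes almost
no such transfer. Each stretch of the list receives nearly its own mass in
code space, and mixes two lengths in the proportion that fills this space.
Shannon remarked that Fano's code usually differs from his own only in the
last digit \cite[Sec.~9]{Shannon48}. Theorem~\ref{thm:main}(ii) is a
quantitative form of this remark for the lengths.

The formula also explains a known constant. Starting from work of Stubley
\cite{Stubley94}, Szpankowski \cite{Szp00} derived the expressions of
Theorem~\ref{thm:block} for binary memoryless sources, including the limit
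$\frac32-\lgg e$, and stated them as the redundancy of the Huffman block
code. This limit cannot hold for Huffman codes, because an explicit prefix
code does better (Section~\ref{ss:huff}). We prove that the expressions are
correct for the Fano code.

\subsection{Organization}

Section~\ref{sec:model} fixes the notation and writes $R-\Rh$ as a linear
term plus a penalty. Section~\ref{sec:struct} collects estimates on
imbalances. Section~\ref{sec:main} states the theorems and reduces the main
one to bounds on the two terms, which are proved in
Sections~\ref{sec:linear} and~\ref{sec:penalty}. Section~\ref{sec:unsorted}
treats unsorted lists, and Section~\ref{sec:block} treats block codes.
Section~\ref{sec:disc} constructs the examples for sharpness and ends with
open questions.

\section{Model}\label{sec:model}

A \emph{list} is a vector $\bp=(p_1,\dots,p_n)$ of $n\ge2$ positive numbers
with sum one. A \emph{source} is a list with $p_1\ge\dots\ge p_n$. As in
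\cite{Szewczyk26}, an interval $B$ of indices is called a \emph{block}, and
$M_B:=\sum_{i\in B}p_i$ is its \emph{mass}. We write $x_+:=\max(x,0)$ and
$\lgg^+x:=(\lgg x)_+$.

\begin{definition}[Fano tree]\label{def:fano}
The nodes of the Fano tree of a list are blocks. The root is
$\{1,\dots,n\}$, and the leaves are the single symbols. Every other node, and
the root, is cut into a nonempty left child $B_L$ and a nonempty right child
$B_R$ so that the \emph{imbalance}
\begin{equation}
  u_B\ :=\ M_{B_L}-M_{B_R}
\end{equation}
has the least absolute value. A tie goes to the leftmost cut. The depth of
the leaf $\{i\}$ is $\ell_i$.
\end{definition}

The tie rule matters only in our examples. The quantities $R$ and $\Rh$ are
defined for every list by \eqref{eq:R} and \eqref{eq:Rhat}. A node $B$ at
depth $d$ has \emph{Kraft weight} $K_B:=2^{-d}=\sum_{i\in B}2^{-\ell_i}$.

\subsection{Balanced trees}\label{ss:balanced}

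Call a tree \emph{balanced} if the numbers of leaves below any two siblings
differ by at most one. A node that consists of equal symbols has a balanced
subtree. If a balanced tree has $N$ leaves and $2^j\le N\le2^{j+1}$, then
$2(N-2^j)$ leaves have depth $j+1$ and the others have depth $j$
\cite[Sec.~IX-B]{Szewczyk26}. So the mean depth of its leaves is
\begin{equation}\label{eq:mean}
  j+2-2^{j+1}/N\ =\ \lgg N+\rho(\lgg N).
\end{equation}

\subsection{Decomposition of the error}

The \emph{class} of symbol $i$ is $k_i:=\lfloor\lgg(1/p_i)\rfloor$, so that
$2^{-k_i-1}<p_i\le2^{-k_i}$. The symbol is \emph{ordinary} if
$\ell_i\in\{k_i,k_i+1\}$, and \emph{exceptional} otherwise. Put
\begin{equation}
  \mu_i\ :=\ 2^{k_i+1}p_i\in(1,2],\qquad
  \varphi(j)\ :=\ j-2+2^{1-j}\quad(j\in\mathbb Z).
\end{equation}
The function $\varphi$ is convex, and its values at $-1,0,1,2$ are
$1,0,0,\frac12$. Hence
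\begin{equation}\label{eq:phi}
  \varphi(0)=\varphi(1)=0,\qquad
  \varphi(j)\ge\tfrac12\quad\text{for }j\notin\{0,1\}.
\end{equation}

\begin{lemma}[Decomposition]\label{lem:dec}
For every list and every $i$,
\begin{equation}\label{eq:ei}
  e_i\ :=\ p_i\Bigl(\ell_i+\lgg p_i-\rho\Bigl(\lgg\frac1{p_i}\Bigr)\Bigr)
  \ =\ \mu_i\,(p_i-2^{-\ell_i})+p_i\,\varphi(\ell_i-k_i).
\end{equation}
Consequently,
\begin{equation}\label{eq:dec}
  R-\Rh\ =\ \sum_i\mu_i\,(p_i-2^{-\ell_i})+\Pi,\qquad
  \Pi\ :=\ \sum_ip_i\,\varphi(\ell_i-k_i)\ \ge\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rho}, $\lgg(1/p_i)+\rho(\lgg(1/p_i))=k_i+2-\mu_i$. So
$e_i=p_i(\ell_i-k_i-2)+\mu_ip_i$. Also
$p_i\varphi(\ell_i-k_i)=p_i(\ell_i-k_i-2)+\mu_i2^{-\ell_i}$. Subtracting
gives \eqref{eq:ei}, and summing over $i$ gives \eqref{eq:dec}.
\end{proof}

We call the first sum in \eqref{eq:dec} the \emph{linear term} and $\Pi$ the
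\emph{penalty}.

\subsection{Example}

The source $\frac19(3,3,1,1,1)$ has lengths $(1,2,3,4,4)$ and classes
$(1,1,3,3,3)$. All symbols are ordinary, so $\Pi=0$. The large symbols have
$\mu_i=\frac43$. The small ones have $\mu_i=\frac{16}9$, total mass
$\frac13$ and total Kraft weight $\frac14$. Therefore
$R-\Rh=(\frac{16}9-\frac43)(\frac13-\frac14)=\frac1{27}$.

\section{Imbalances in the Fano Tree}\label{sec:struct}

Part (i) of the next lemma is the exchange argument of
\cite[Lemma~4]{Szewczyk26}.

\begin{lemma}[One split]\label{lem:split}
Let a node $B$ be cut after position $c$.
\begin{enumerate}
\item[\textup{(i)}] In every list, $-p_{c+1}\le u_B\le p_c$.
\item[\textup{(ii)}] In a source, $|B_L|\le|B_R|+1$.
\item[\textup{(iii)}] In a source, a child of $B$ that is not a leaf has
mass at most $\frac23M_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $u_B>p_c$, then $B_L$ has at least two symbols. Moving symbol $c$ to
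the right child gives a better cut, since $|u_B-2p_c|<u_B$. The other
inequality is symmetric.

(ii) The ordering gives $u_B\ge(|B_L|-|B_R|)\,p_c$. Now apply (i).

(iii) If $|B_L|\ge2$, then $u_B\le p_c\le\frac12M_{B_L}$, so
$M_{B_L}\le2M_{B_R}$. Also $-u_B\le p_{c+1}\le M_{B_L}$, so
$M_{B_R}\le2M_{B_L}$.
\end{proof}

Let $\eps_B:=M_B-K_B$. This vanishes at the root, and
\begin{equation}\label{eq:eps}
  \eps_{B_L}=\tfrac12(\eps_B+u_B),\qquad
  \eps_{B_R}=\tfrac12(\eps_B-u_B).
\end{equation}
A \emph{frontier} is a set $\cF$ of nodes that partition $\{1,\dots,n\}$.
Let $U(\cF)$ be the sum of $|u_A|$ over the nodes $A$ strictly above $\cF$.
The next proof uses the recursion of \cite[Lemmas~1 and~2(i)]{Szewczyk26},
stopped at $\cF$.

\begin{lemma}[Frontiers]\label{lem:front}
For every list and every frontier $\cF$, with $U=U(\cF)$,
\begin{gather}
  \sum_{B\in\cF}|\eps_B|\le U,\qquad
  \sum_{B\in\cF}(K_B-M_B)_+\le\tfrac12U,\label{eq:front1}\\
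  \sum_{B\in\cF}M_B\lgg^+\frac{K_B}{M_B}\le\tfrac34U,\qquad
  \sum_{B\in\cF}M_B\lgg^+\frac{M_B}{K_B}\le\tfrac74U .\label{eq:front2}
\end{gather}
\end{lemma}

\begin{proof}
We reach $\cF$ from the root by repeatedly replacing a node $A$ with its
children. By \eqref{eq:eps}, one step increases $\sum|\eps_B|$ by at most
$|u_A|$. Since $\sum_{B\in\cF}\eps_B=0$, both parts of \eqref{eq:front1}
follow. The first part of \eqref{eq:front2} then follows from
$M\lgg(K/M)\le(K-M)\lgg e$ and $\lgg e<\frac32$.

One step increases $\sum M_B\lgg(M_B/K_B)$ by $M_A(1-h(a))$, where
$a=M_{A_L}/M_A$ and $h$ is the binary entropy function. By concavity,
$1-h(a)\le|2a-1|$, so the increase is at most $|u_A|$. Hence
$\sum_{B\in\cF}M_B\lgg(M_B/K_B)\le U$. Adding the first part of
\eqref{eq:front2} gives the second.
\end{proof}

In the rest of this section $\bp$ is a source. The \emph{class} of a node
$B$ is the class $k$ of its first symbol, and we put $\theta_B:=2^{-k}$.
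Lemma~\ref{lem:split}(i) gives
\begin{equation}\label{eq:utheta}
  |u_B|\ \le\ \theta_B .
\end{equation}
A node is \emph{pure} if all its symbols have the same class, and
\emph{mixed} otherwise. A mixed node of class $k$ contains the last symbol
of class $k$. So there is at most one mixed node of each class at each
depth.

\begin{lemma}[Summation over classes and depths]\label{lem:sum}
Let $g(B)\ge0$ be defined on the internal nodes of the Fano tree of a
source. Suppose that, for all $k$ and $d$, the sum of $g$ over the internal
nodes of class $k$ and depth $d$ is at most $1$. Then
$\sum_B\theta_B\,g(B)\le8\tau$. In particular, the sum of $|u_B|$ over the
mixed nodes is at most $8\tau$.
\end{lemma}

\begin{proof}
An internal node of class $k$ and depth $d$ has
$2^{-k-1}<M_B\le(\frac23)^d\le2^{-d/2}$ by Lemma~\ref{lem:split}(iii). So
$0\le d<2(k+1)$, and
\[
  \sum_B\theta_B\,g(B)\ \le\ \sum_{k\ge k_1}2(k+1)\,2^{-k}
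  \ =\ 4(k_1+2)\,2^{-k_1}\ \le\ 8\tau ,
\]
because $2^{-k_1}<2p_1$ and $k_1\le\lgg(1/p_1)$. For the last claim, let $g$
be the indicator of the mixed nodes and use \eqref{eq:utheta}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $\bp$ be a source and $\tau=p_1\lgg(4/p_1)$. Then:
\begin{enumerate}
\item[\textup{(i)}] $-8\tau\le R(\bp)-\Rh(\bp)\le212\,\tau$;
\item[\textup{(ii)}] the exceptional symbols have total probability at most
$408\,\tau$;
\item[\textup{(iii)}] every block $J$, whether or not it is a node,
satisfies $\bigl|\sum_{i\in J}e_i\bigr|\le236\,\tau$, with $e_i$ as in
\eqref{eq:ei}.
\end{enumerate}
\end{theorem}

Part (iii) says that the formula holds separately on each stretch of the
list. We have not optimized the constants, and the theorem is informative
only for small $p_1$.

\begin{theorem}\label{thm:unsorted}
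Let $\bp$ be a list, not necessarily sorted, and let
$V=\sum_{i<n}|p_i-p_{i+1}|$. Then $|R(\bp)-\Rh(\bp)|\le89\sqrt V$.
\end{theorem}

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] There are two sequences of sources with $p_1\to0$ along
which $(R-\Rh)/\tau$ tends to $\frac1{12}$ and to $-\frac1{20}$,
respectively.
\item[\textup{(ii)}] There is a sequence of sources with $p_1\to0$ in which
the exceptional symbols have total probability at least
$(\frac13-o(1))\,\tau$.
\item[\textup{(iii)}] For every power of two $P\ge8$ there are lists with
arbitrarily small largest entry such that
$R-\Rh\ge\frac1{12P}\ge\frac1{15}\sqrt V$.
\end{enumerate}
\end{theorem}

By (iii), small probabilities alone do not make the formula accurate when
the list is not sorted.

\subsection{Results for block codes}

Fix a source $\bq=(q_1,\dots,q_s)$. Let $\bq^m$ be the sorted list of the
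probabilities of the $s^m$ words of $m$ independent letters. Redundancies
are measured per block. Put $\alpha_j:=\lgg(q_1/q_j)$. We call $\bq$
\emph{irrational} if some $\alpha_j$ is irrational. We call it
\emph{nonlattice} if the $\alpha_j$ are not all integer multiples of one
real number. A nonlattice source is irrational and has at least three
letters.

\begin{theorem}\label{thm:block}
If $\bq$ is irrational, then $R(\bq^m)\to\frac32-\lgg e$ as $m\to\infty$.
Otherwise, let $Q$ be the least common denominator of the $\alpha_j$, and
let $y_m$ be the fractional part of $Qm\lgg(1/q_1)$. Then, for some
$\gamma=\gamma(\bq)<1$,
\begin{equation}\label{eq:rational}
  R(\bq^m)\ =\ \frac32-\frac{y_m-\frac12}{Q}
  -\frac{2^{-y_m/Q}}{Q\,(1-2^{-1/Q})}+O(\gamma^m).
\end{equation}
\end{theorem}

Let $R_{\mathrm H}$ be the redundancy of a Huffman code. Let
$R_{\mathrm{sort}}$ be the redundancy when the Fano codewords are sorted by
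increasing length and then assigned to the symbols in order \cite{RO04}.

\begin{theorem}\label{thm:sort}
If $\bq$ is irrational, then $R_{\mathrm H}(\bq^m)\to\lgg\lgg e-\frac12$. If
$\bq$ is nonlattice, then $R_{\mathrm{sort}}(\bq^m)$ has the same limit.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two estimates, valid for every source.
\begin{itemize}
\item Proposition~\ref{prop:linear} (Section~\ref{sec:linear}): if
  $f_i\in[0,1]$ is monotone in $i$ within each class, then
  $\bigl|\sum_if_i(p_i-2^{-\ell_i})\bigr|\le8\tau$.
\item Proposition~\ref{prop:penalty} (Section~\ref{sec:penalty}):
  $\Pi\le204\,\tau$.
\end{itemize}
Since $\sum_i(p_i-2^{-\ell_i})=0$, the choice $f_i=\mu_i-1$ bounds the
linear term by $8\tau$ in absolute value. With \eqref{eq:dec} this gives
(i). By \eqref{eq:phi}, the exceptional symbols have total probability at
most $2\Pi$, which gives (ii). For (iii), take $f_i=\mu_i/2$ for $i\le j$
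and $f_i=0$ for $i>j$. This bounds the part of the linear term with $i\le j$
by $16\tau$ in absolute value, and hence the part with $i\in J$ by $32\tau$.
The part of the penalty with $i\in J$ lies in $[0,\Pi]$. \qed

\subsection{Outline of the proofs}

The linear term is a sum of one term per internal node, namely the imbalance
times a difference of two averages. The ordering makes these differences
summable over each class and depth.

The penalty is the main difficulty, because the ordinary lengths leave no
room for an error of one bit. We follow it down the tree with a potential
that depends on the number of symbols in a node. The potential grows only
when a power of two lies strictly between the sizes of two siblings. Once
the masses of the nodes are close to their Kraft weights, the ordering
allows only a bounded number of such splits in each class and at each depth.
The remaining nodes have total imbalance $O(\tau)$ and are handled by
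Lemma~\ref{lem:front}.

Without the ordering this count fails. For Theorem~\ref{thm:unsorted} we
stop instead at the first nodes that are so close to uniform that their
subtrees are balanced. Theorems~\ref{thm:block} and~\ref{thm:sort} combine
the two propositions with limit theorems for the self-information of a word.

\section{The Linear Term}\label{sec:linear}

\begin{proposition}\label{prop:linear}
Let $\bp$ be a source, and let $f_1,\dots,f_n\in[0,1]$ be monotone within
each class. Then $\bigl|\sum_if_i(p_i-2^{-\ell_i})\bigr|\le8\tau$.
\end{proposition}

\begin{proof}
For a node $B$ let $\bar f_B:=K_B^{-1}\sum_{i\in B}2^{-\ell_i}f_i$. This is
a weighted average of the values of $f$ on $B$. At an internal node,
$\bar f_B=\frac12(\bar f_{B_L}+\bar f_{B_R})$, and therefore
\[
  M_{B_L}\bar f_{B_L}+M_{B_R}\bar f_{B_R}-M_B\bar f_B
  \ =\ \tfrac12u_B\,(\bar f_{B_L}-\bar f_{B_R}).
\]
The sum of the left side over all internal nodes telescopes to
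$\sum_if_i(p_i-2^{-\ell_i})$. By \eqref{eq:utheta}, its absolute value is at
most $\sum_B\theta_B\,g(B)$, where
$g(B):=\frac12|\bar f_{B_L}-\bar f_{B_R}|$.

Fix a class and a depth. The pure nodes of this class and depth are disjoint
subintervals of an interval on which $f$ is monotone. So the oscillations of
$f$ on them sum to at most $1$, and their values of $g$ sum to at most
$\frac12$. There is at most one mixed node, and it has $g\le\frac12$. Now
Lemma~\ref{lem:sum} applies.
\end{proof}

\section{The Penalty}\label{sec:penalty}

\begin{proposition}\label{prop:penalty}
Every source satisfies $\Pi\le204\,\tau$.
\end{proposition}

Throughout this section $\bp$ is a source, and $P$ runs over the numbers
$2^r$ with $r\in\mathbb Z$.

\subsection{A potential}

For a pure node $B$ put $\kappa_B:=K_B/\theta_B$, which is a power of two,
and
\begin{equation}\label{eq:Phi}
  \Phi(B)\ :=\ \sum_{P\le\kappa_B}\bigl(P-|B|\bigr)_+
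  +\sum_{P>\kappa_B}\bigl(|B|-P\bigr)_+ .
\end{equation}
Only finitely many terms are nonzero. The potential vanishes exactly when
$\kappa_B\le|B|\le2\kappa_B$, that is, when ordinary lengths can fill the
Kraft weight of $B$. For a pure internal node put
\begin{equation}
  t_P(B)\ :=\
  \begin{cases}
    \min\bigl(P-|B_L|,\ |B_R|-P\bigr) & \text{if }|B_L|<P<|B_R|,\\
    0 & \text{otherwise,}
  \end{cases}
\end{equation}
and call $D(B):=\sum_Pt_P(B)$ its \emph{defect}. If $t_P(B)>0$, then $P\ge2$
and $t_P(B)$ is an integer. Powers of two play a similar role in the
splitting rules of optimal mergesort \cite{CHC99}.

\begin{lemma}\label{lem:pot}
Let $B$ be a pure node.
\begin{enumerate}
\item[\textup{(i)}] If $B=\{i\}$, then $\Phi(B)=\varphi(\ell_i-k_i)$.
\item[\textup{(ii)}] If $B$ is internal, then
$\Phi(B_L)+\Phi(B_R)=\Phi(B)+D(B)$.
\item[\textup{(iii)}]
$\theta_B\Phi(B)\le2(K_B-M_B)_++2M_B\lgg^+(M_B/K_B)$.
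\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j=\ell_i-k_i$, so that $\kappa_B=2^{-j}$. For $j\le0$ we get
$\Phi(B)=\sum_{r=0}^{-j}(2^r-1)$. For $j\ge1$ we get
$\Phi(B)=\sum_{r=1}^{j-1}(1-2^{-r})$. Both sums equal $j-2+2^{1-j}$.

(ii) Both children are pure, with $\kappa_{B_L}=\kappa_{B_R}=\kappa_B/2$. We
compare their terms of index $P$ with the term of index $2P$ in $\Phi(B)$.
The difference is $x_++y_+-(x+y)_+$, where
$(x,y)=\pm(P-|B_L|,\,P-|B_R|)$. It equals $\min(|x|,|y|)$ if $xy<0$, and $0$
otherwise. The case $|B_R|<P<|B_L|$ is excluded by
Lemma~\ref{lem:split}(ii), since $P$ would be an integer. So the difference
is $t_P(B)$.

(iii) Let $z=M_B/\theta_B$ and $\kappa=\kappa_B$. Purity gives
$z\le|B|<2z$. The first sum in \eqref{eq:Phi} is at most
\[
  \sum_{r\ge0}(2^{-r}\kappa-z)_+\ \le\ \sum_{r\ge0}2^{-r}(\kappa-z)_+
  \ =\ 2(\kappa-z)_+ .
\]
With $y=\lgg(z/\kappa)$, the second sum is at most
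\[
  \sum_{r\ge0}(2z-2^{r+1}\kappa)_+\ =\ 2z\sum_{r\ge0}(1-2^{r-y})_+
  \ \le\ 2z\sum_{r\ge0}\min\bigl(1,(y-r)_+\bigr)\ =\ 2z\,y_+ .
\]
Multiplying by $\theta_B$ gives the claim.
\end{proof}

\subsection{Regular nodes}

Call a node \emph{regular} if it is pure and $|\eps_B|\le2\theta_B$. By
\eqref{eq:eps} and \eqref{eq:utheta}, the children of a regular node $B$
satisfy
\begin{equation}\label{eq:regular}
  |\eps_{B_L}|,\ |\eps_{B_R}|\ \le\ \tfrac32\theta_B ,
\end{equation}
so they are regular too. On each path from the root to a leaf, select the
first regular node, or the leaf if there is none. The selected nodes are
pure and form a frontier $\cF$. The nodes strictly above $\cF$ are the
internal nodes that are not regular.

\begin{lemma}\label{lem:top}
$\sum_{B\in\cF}\theta_B\Phi(B)\le108\,\tau$.
\end{lemma}

\begin{proof}
Let $\cG$ be the frontier of the maximal pure nodes. The nodes strictly
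above it are the mixed nodes. So Lemmas~\ref{lem:front} and~\ref{lem:sum}
give $\sum_{A\in\cG}|\eps_A|\le U(\cG)\le8\tau$.

Let $B$ lie $j\ge0$ levels below $A\in\cG$. Induction on $j$, with
\eqref{eq:eps} and \eqref{eq:utheta}, gives
$|\eps_B|\le2^{-j}|\eps_A|+\theta_A$. If $B$ is not regular, it follows that
$2^j<|\eps_A|/\theta_A$. These levels of the subtree of $A$ contain at most
$2|\eps_A|/\theta_A$ nodes in total, and each internal one has
$|u_B|\le\theta_A$. Hence
\[
  U(\cF)\ \le\ U(\cG)+2\sum_{A\in\cG}|\eps_A|\ \le\ 24\tau .
\]
By Lemmas~\ref{lem:pot}(iii) and~\ref{lem:front},
$\sum_{B\in\cF}\theta_B\Phi(B)\le(1+\frac72)\,U(\cF)\le108\,\tau$.
\end{proof}

\subsection{The defects at one depth}

There may be exponentially many regular nodes at a given depth. The next
lemma shows that almost none of them has a defect.

\begin{lemma}\label{lem:defect}
For all $k$ and $d$, the defects of the regular internal nodes of class $k$
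and depth $d$ sum to at most $12$.
\end{lemma}

\begin{proof}
In this proof we measure masses in units of $2^{-k}$. Then every symbol of
the nodes in question lies in $(\frac12,1]$. By \eqref{eq:regular}, all
their children have mass in $[\kappa-\frac32,\kappa+\frac32]$, where
$\kappa:=2^{k-d-1}$. So each of these nodes satisfies
\begin{equation}\label{eq:sizes}
  |B_L|\ \ge\ \kappa-\tfrac32,\qquad |B_R|\ <\ 2\kappa+3 .
\end{equation}
If $t_P(B)>0$, then $|B_L|+1\le P\le|B_R|-1$, so
$\kappa-\frac12\le P<2\kappa+2$. Two such values $P<P'$, possibly from
different nodes, satisfy $P'<2P+3<4P$. Hence at most two values of $P$
occur.

Fix one of them. Let $B_1,\dots,B_s$ be the nodes with $t_P>0$, from left to
right, and let $t_r:=t_P(B_r)\ge1$. It suffices to show
$t_1+\dots+t_s\le6$.

Suppose $s=1$. Since $P$ and $\kappa$ are powers of two, either
$P\le\kappa$ or $P\ge2\kappa$. By \eqref{eq:sizes}, $t_1\le\frac32$ in the
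first case and $t_1<3$ in the second.

Suppose $s\ge2$. Let $b_r$ be the mass of the right child of $B_r$. Fix
$r<s$, and let $w>\frac12$ be the mass of the first symbol of $B_{r+1}$. The
right child of $B_r$ has at least $P+t_r$ symbols, each at least $w$. The
left child of $B_{r+1}$ has at most $P-t_{r+1}$ symbols, each at most $w$.
By Lemma~\ref{lem:split}(i), its sibling is heavier by at most $w$. So
\[
  b_r\ \ge\ (P+t_r)\,w,\qquad b_{r+1}\ \le\ (P-t_{r+1}+1)\,w ,
\]
and $b_r-b_{r+1}>\frac12(t_r+t_{r+1}-1)$. Summing over $r$ gives
\[
  3\ \ge\ b_1-b_s\ >\ \frac12\sum_{r=1}^{s-1}(t_r+t_{r+1}-1)
  \ \ge\ \frac12\Bigl(\sum_{r=1}^st_r-1\Bigr),
\]
where the last step uses $t_2,\dots,t_{s-1}\ge1$. So the integer
$\sum_rt_r$ is less than $7$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:penalty}}

We have
\[
  \Pi\ \overset{(a)}{\le}\ \sum_i2^{-k_i}\Phi(\{i\})
  \ \overset{(b)}{=}\ \sum_{B\in\cF}\theta_B\Phi(B)
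  +\sum_{B\text{ regular, internal}}\theta_BD(B)
  \ \overset{(c)}{\le}\ 108\,\tau+96\,\tau .
\]
Here (a) follows from $p_i\le2^{-k_i}$ and Lemma~\ref{lem:pot}(i), and (b)
from Lemma~\ref{lem:pot}(ii), applied throughout the subtree of each node of
$\cF$. Step (c) uses Lemma~\ref{lem:top} for the first sum. For the second
it uses Lemma~\ref{lem:sum} with $g=D/12$ on the regular nodes and $g=0$
elsewhere, which is allowed by Lemma~\ref{lem:defect}. \qed

\section{Unsorted Lists}\label{sec:unsorted}

In this section $\bp$ is any list. For a block $B$ let $\check p_B$ and
$\hat p_B$ be its smallest and largest entries, and put
\[
  V_B\ :=\ \sum_{i,\,i+1\in B}|p_i-p_{i+1}|,\qquad W_B\ :=\ \sqrt{M_BV_B}.
\]
If a block $A$ is partitioned into blocks $B$, then the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:CS}
  \sum_BW_B\ \le\ W_A .
\end{equation}
Call a node \emph{flat} if $|B|\,V_B\le\check p_B$. Leaves are flat, and so
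are the children of a flat node. Let $\cF$ now be the frontier of the
maximal flat nodes.

\begin{lemma}\label{lem:flat}
Every flat node $B$ satisfies
$\bigl|\sum_{i\in B}e_i\bigr|\le5W_B+\frac75M_B\,|\lgg(M_B/K_B)|$.
\end{lemma}

\begin{proof}
Suppose that a flat node $A$ is cut after position $c$ and that
$|A_L|\ge|A_R|+2$. Then
\[
  u_A-p_c\ \ge\ (|A_R|+1)\,\check p_A-|A_R|\,(\check p_A+V_A)
  \ =\ \check p_A-|A_R|\,V_A\ >\ 0,
\]
which contradicts Lemma~\ref{lem:split}(i). The case $|A_R|\ge|A_L|+2$ is
symmetric. So the subtree of $B$ is balanced.

Let $N=|B|$ and $G(x):=x+\rho(x)$. By \eqref{eq:mean}, the unweighted mean
of the lengths in $B$ is $\lambda:=G(\lgg(N/K_B))$, and each of them is
within $1$ of $\lambda$. Hence
\[
  \Bigl|\sum_{i\in B}p_i(\ell_i-\lambda)\Bigr|
  \ =\ \Bigl|\sum_{i\in B}(p_i-\check p_B)(\ell_i-\lambda)\Bigr|
  \ \le\ NV_B .
\]
The function $G$ is Lipschitz with constant $2\ln2<\frac75$. Both $p_i$ and
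$M_B/N$ lie in $[\check p_B,\check p_B+V_B]$. So
\[
  \Bigl|\lambda-G\Bigl(\lgg\frac1{p_i}\Bigr)\Bigr|
  \ \le\ 2\Bigl|\ln\frac{Np_i}{M_B}\Bigr|+2\Bigl|\ln\frac{M_B}{K_B}\Bigr|
  \ \le\ \frac{2V_B}{\check p_B}+\frac75\Bigl|\lgg\frac{M_B}{K_B}\Bigr| .
\]
We multiply by $p_i$, use $p_i\le2\check p_B$ in the first term, and sum
over $B$. Since $e_i=p_i(\ell_i-G(\lgg(1/p_i)))$, the two estimates give the
claim with $5NV_B$ in place of $5W_B$. Finally,
$(NV_B)^2\le N\check p_BV_B\le W_B^2$.
\end{proof}

\begin{lemma}\label{lem:rough}
$U(\cF)\le24\sqrt V$.
\end{lemma}

\begin{proof}
Let $A$ be a node that is not flat. Then
$\check p_A^2<\check p_A|A|V_A\le W_A^2$, and also
$(\hat p_A-\check p_A)^2\le M_AV_A$. So $\hat p_A\le2W_A$. We show by
induction on $|A|$ that
\begin{equation}\label{eq:Z}
  \sum_{B\in\cF,\ B\subset A}\hat p_B\ \le\ 12\,W_A .
\end{equation}
If both children are flat, the left side is at most $2\hat p_A\le4W_A$. If
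neither is flat, we use the induction hypothesis and \eqref{eq:CS}.
Otherwise let $B$ be the flat child and $B'$ the other one. Then
$W_{B'}\le W_A\sqrt{1-M_B/M_A}$. Lemma~\ref{lem:split}(i) gives
$M_A\le2M_B+\hat p_A$. Therefore
\[
  W_A-W_{B'}\ \ge\ \frac{W_AM_B}{2M_A}
  \ \ge\ \frac{\hat p_AM_B}{4(2M_B+\hat p_A)}
  \ =\ \frac1{4\,(2/\hat p_A+1/M_B)}\ \ge\ \frac{\hat p_B}{12}.
\]
With the induction hypothesis for $B'$, this proves \eqref{eq:Z}.

If the root is flat, then $U(\cF)=0$. Otherwise each node strictly above
$\cF$ is cut at the boundary between two adjacent blocks of $\cF$, and
different nodes use different boundaries. By Lemma~\ref{lem:split}(i),
$U(\cF)\le2\sum_{B\in\cF}\hat p_B$. Now apply \eqref{eq:Z} at the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unsorted}]
We sum Lemma~\ref{lem:flat} over $\cF$. By \eqref{eq:CS},
\eqref{eq:front2} and Lemma~\ref{lem:rough},
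$|R-\Rh|\le5\sqrt V+\frac75\cdot\frac52\,U(\cF)\le89\sqrt V$.
\end{proof}

\section{Block Codes}\label{sec:block}

In this section $\bp=\bq^m$, so $p_1=q_1^m$ and $\tau=O(mq_1^m)$. Let $Y_m$
be the self-information of a random word, that is, $\lgg(1/p_i)$ with $i$
drawn from $\bp$. It is a sum of $m$ independent copies of $Y_1$.

\subsection{Proof of Theorem~\ref{thm:block}}

Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:Erho}
  R(\bq^m)\ =\ \EE\,\rho(Y_m)+O(mq_1^m).
\end{equation}
We evaluate the expectation by Fourier analysis, as in \cite{Szp00,MS12}.
For an integer $\nu$, the modulus of $\EE\exp(2\pi\mathrm i\nu Y_1)$ is less
than $1$ unless all $\nu\alpha_j$ are integers. The corresponding
coefficient of $Y_m$ is its $m$th power.

If $\bq$ is irrational, all coefficients with $\nu\ne0$ tend to zero. So
$Y_m$ modulo $1$ converges in distribution to the uniform law, and
$\EE\rho(Y_m)\to\int_0^1\rho=\frac32-\lgg e$.

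Otherwise $Q\,(Y_m-m\lgg(1/q_1))$ is an integer. The coefficients with
$1\le\nu<Q$ decay exponentially, so this integer becomes uniform modulo $Q$
at an exponential rate. Hence $\EE\rho(Y_m)$ is exponentially close to
$\frac1Q\sum_{j=0}^{Q-1}\rho\bigl((j+y_m)/Q\bigr)$. Summing the arithmetic
and the geometric progression gives \eqref{eq:rational}. \qed

\subsection{The Huffman limit}\label{ss:huff}

We prove the first statement of Theorem~\ref{thm:sort}. The argument is
elementary. Rounding at a threshold is the construction of the generalized
Shannon codes of \cite{DS04}, and values close to $0.0288$ are known for
other families of sources \cite{ZP15,NK14}.

Let $\bq$ be irrational. For $0<x<1$ put
$\ell_i^x:=\lceil\lgg(1/p_i)-x\rceil$, and let $x^*:=1-\lgg\lgg e$, so that
$2^{x^*}=2\ln2$. The variable $\lceil Y_m-x\rceil-Y_m$ converges in
distribution to the uniform law on $[-x,1-x]$. So
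\begin{equation}\label{eq:threshold}
  \sum_i2^{-\ell_i^x}\ \to\ \int_{-x}^{1-x}2^{-z}\,dz\ =\ 2^{x-x^*},\qquad
  \sum_ip_i(\ell_i^x+\lgg p_i)\ \to\ \tfrac12-x .
\end{equation}
For $x<x^*$ and large $m$ these lengths satisfy Kraft's inequality. Hence
$\limsup R_{\mathrm H}\le\frac12-x^*=\lgg\lgg e-\frac12$.

Write $\ell_i^*:=\ell_i^{x^*}$. This integer minimizes
$p_i\ell+2^{1-x^*}2^{-\ell}$ over $\ell\in\mathbb Z$, because the increment
from $\ell$ to $\ell+1$ is $p_i-2^{-x^*-\ell}$. So the lengths $\ell_i'$ of
any prefix code satisfy
\[
  \sum_ip_i\ell_i'\ \ge\ \sum_ip_i\ell_i^*
  +2^{1-x^*}\Bigl(\sum_i2^{-\ell_i^*}-1\Bigr).
\]
By \eqref{eq:threshold}, $\liminf R_{\mathrm H}\ge\frac12-x^*$. \qed

\subsection{Sorting the codewords}

We prove the second statement of Theorem~\ref{thm:sort}. Let $\bq$ be
nonlattice, and let $I_k$ be the set of symbols of class $k$. Note that
$\ell_i^*\in\{k_i,k_i+1\}$. We first show that the Fano lengths and the
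lengths $\ell_i^*$ give nearly the same Kraft weight to each class:
\begin{equation}\label{eq:classes}
  \sum_k\Bigl|\sum_{i\in I_k}(p_i-2^{-\ell_i})\Bigr|\ \to\ 0,\qquad
  \sum_k\Bigl|\sum_{i\in I_k}(p_i-2^{-\ell_i^*})\Bigr|\ \to\ 0 .
\end{equation}
In the first expression the inner sums add up to zero. Apply
Proposition~\ref{prop:linear} to the indicator of the classes whose inner
sum is positive. This bounds the expression by $16\tau$.

For the second we use Stone's local limit theorem \cite{Stone65}. Let $Y_1$
be nonlattice with mean $H$ and finite variance $v$, and let $\psi$ be the
density of the centered normal law with variance $v$. The theorem states
that, for every fixed $\delta>0$ and uniformly in $y$,
\[
  \sqrt m\,\Pr(y\le Y_m<y+\delta)
  \ =\ \delta\,\psi\Bigl(\frac{y-mH}{\sqrt m}\Bigr)+o(1).
\]
Fix $c>0$. It follows that the conditional law of $Y_m-k$, given
$k\le Y_m<k+1$, tends to the uniform law on $[0,1]$, uniformly over
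$|k-mH|\le c\sqrt m$. As in \eqref{eq:threshold}, the ratio
$\sum_{I_k}2^{-\ell_i^*}/\sum_{I_k}p_i$ then tends to $1$ uniformly over
these classes. The other classes contribute at most their total mass,
because $|p_i-2^{-\ell_i^*}|\le p_i$. By Chebyshev's inequality this mass is
at most $v/c^2+o(1)$. Letting $c\to\infty$ proves \eqref{eq:classes}.

The quotient $(1+|j|+2^{-j})/\varphi(j)$ is bounded on the integers
$j\notin\{0,1\}$, and $2^{-k_i}<2p_i$. So Proposition~\ref{prop:penalty}
gives
\begin{equation}\label{eq:exc}
  \sum_{i\text{ exceptional}}
  \Bigl(p_i\,|\ell_i-\ell_i^*|+|2^{-\ell_i}-2^{-\ell_i^*}|\Bigr)
  \ =\ O(\Pi)\ \to\ 0 .
\end{equation}
Among the ordinary symbols of class $k$, let $a_k$ have $\ell_i<\ell_i^*$
and let $b_k$ have $\ell_i>\ell_i^*$. The sum of
$2^{-\ell_i}-2^{-\ell_i^*}$ over the ordinary symbols of this class is
$(a_k-b_k)2^{-k-1}$. So \eqref{eq:classes} and \eqref{eq:exc} imply
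$\sum_k|a_k-b_k|\,2^{-k}\to0$.

In each class we form $\min(a_k,b_k)$ disjoint pairs, with one symbol of
each kind in a pair, and exchange the two codewords of every pair. The new
lengths $\ell_i'$ agree with $\ell_i^*$ on all ordinary symbols of class $k$
except $|a_k-b_k|$ of them, where they differ by $1$. With \eqref{eq:exc}
this gives $\sum_ip_i|\ell_i'-\ell_i^*|\to0$. By \eqref{eq:threshold}, the
redundancy of the new code tends to $\frac12-x^*$. Sorting is the best
permutation of the codewords, so $R_{\mathrm{sort}}$ lies between this
redundancy and $R_{\mathrm H}$. \qed

\section{Lower Bounds and Discussion}\label{sec:disc}

\subsection{Proof of Theorem~\ref{thm:sharp}(i) and (ii)}

We construct sources in which an imbalance of the same sign recurs at every
second level. Let $w\in\{3,5\}$ and $n_j:=(2\cdot4^j+1)/3$, so that $n_0=1$
and $n_j=4n_{j-1}-1$. Define sorted vectors of weights by $\bv_0:=(w)$ and
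\begin{equation}
  \bv_j\ :=\ \bigl(\underbrace{w,\dots,w}_{2n_{j-1}-1},\ \bv_{j-1},\
  \underbrace{1,\dots,1}_{w\,n_{j-1}}\bigr).
\end{equation}
The total weight of $\bv_j$ is $wn_j$. The cut just before $\bv_{j-1}$ has
imbalance $-w$, and the next cut has imbalance $w$. The tie rule selects the
former. The right child is then cut just after $\bv_{j-1}$, with imbalance
$0$.

(i) Let $m\ge1$ and $\bp=\bv_m/(wn_m)$. Then $p_1=1/n_m$ and
$\tau=(2+o(1))\,mp_1$. For $1\le j\le m$, step $j$ of the construction
gives the tree a node of $(4^j-1)/3$ large symbols at depth $2(m-j)+1$, and
a node of $wn_{j-1}$ small symbols at depth $2(m-j)+2$. The remaining large
symbol has depth $2m$.

The large symbols have class $2m-1$. Since
$2^{2j-2}\le(4^j-1)/3<2^{2j-1}$, all of them are ordinary by
Section~\ref{ss:balanced}. The small symbols have class $2m+1$. We have
$2^{2j-1}\le wn_{j-1}\le2^{2j}$ unless $w=5$ and $j=1$. So they are ordinary
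too, except for two symbols of length $2m+3$ when $w=5$. Hence
$\Pi\le p_1/5$.

The small symbols have total mass and total Kraft weight
\[
  \frac1{n_m}\sum_{j=0}^{m-1}n_j\ =\ \frac{1+(m-1)p_1}3
  \qquad\text{and}\qquad
  \sum_{j=1}^m4^{-j}\ =\ \frac{1-4^{-m}}3 .
\]
The large symbols have $\mu_i=4^m/n_m\to\frac32$, and the small ones have
$4/w$ times this value. So \eqref{eq:dec} gives
\[
  R-\Rh\ =\ \Bigl(\frac4w-1\Bigr)\frac{4^m}{n_m}\cdot
  \frac{(m-1)p_1+4^{-m}}3+\Pi
  \ =\ \Bigl(\frac1w-\frac14+o(1)\Bigr)\tau .
\]
The coefficient $\frac1w-\frac14$ is $\frac1{12}$ for $w=3$ and
$-\frac1{20}$ for $w=5$.

(ii) Let $w=3$. Put $n_m-1$ further copies of $3$ in front of $\bv_m$, and
divide by the total weight $4^{m+1}-1$. By the tie rule, $\bv_m$ is the
right child of the root. The small symbols still have class $2m+1$, but they
are now one level deeper. The node of small symbols from step $j$ has
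$2^{2j-1}+1$ leaves, so two of them have length $2m+3$. These $2m$
exceptional symbols have total probability
$\frac23mp_1=(\frac13+o(1))\,\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(iii)}

Let $P=2^j\ge8$ and $r\ge0$. Take a run of $P-1$ equal weights with sum
$P-\frac14$, followed by a run of $P+1$ equal weights with sum $P+\frac14$.
Repeat this pattern $2^r$ times and divide by $2^{r+1}P$. The largest entry
tends to $0$ as $r\to\infty$.

The first $r$ levels of the tree separate the copies, with imbalance $0$.
Within a copy, the cut between the runs has imbalance $-\frac12$ before
normalization, and the next cut has imbalance greater than $1$. So each run
is a node at depth $r+1$. The two runs have classes $r+j$ and $r+j+1$, and
all symbols are ordinary by Section~\ref{ss:balanced}. The values of $\mu_i$
are $(P-\frac14)/(P-1)$ and $2(P+\frac14)/(P+1)$. Together, the second runs
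have mass $\frac12+\frac1{8P}$ and Kraft weight $\frac12$. By
\eqref{eq:dec},
\[
  R-\Rh\ =\ \frac1{8P}\Bigl(1-\frac3{2(P+1)}-\frac3{4(P-1)}\Bigr)
  \ \ge\ \frac1{12P}.
\]
The list has fewer than $2^{r+1}$ jumps, so
\[
  V\ <\ \frac3{4P}\Bigl(\frac1{P-1}+\frac1{P+1}\Bigr)
  \ =\ \frac3{2(P^2-1)}\ <\ \Bigl(\frac5{4P}\Bigr)^2 .
\]
Hence $\frac1{12P}\ge\frac1{15}\sqrt V$. \qed

\subsection{Comparison with the worst-case bounds}

Let $R_{\max}(t)$ be the supremum of $R$ over the sources with $p_1=t$.
Since $\rho\le\sigma$, Theorem~\ref{thm:main} gives
$R_{\max}(t)\le\sigma+212\,\tau$. Conversely, let $t$ be followed by $N$
equal probabilities. The numbers $\lgg(N/(1-t))$ with large $N$ are dense
modulo $1$, so $R_{\max}(t)\ge(1-t)\sigma-8\tau$. As a by-product, the lower
and upper limits as $t\to0$ that are asked for in
\cite[Sec.~IX-H]{Szewczyk26} both equal Gallager's constant. The worst case
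therefore does not distinguish the Fano code from the Huffman code in this
limit. Individual sources do, by Theorems~\ref{thm:block}
and~\ref{thm:sort}.

\subsection{Open questions}

\begin{enumerate}
\item[\textup{(a)}] What are the upper and lower limits of $(R-\Rh)/\tau$
over all sources as $p_1\to0$? They lie in $[\frac1{12},212]$ and in
$[-8,-\frac1{20}]$, respectively.
\item[\textup{(b)}] Is there a formula like \eqref{eq:Rhat}, with an error
of order $\tau$, for Fano codes over a larger code alphabet?
\item[\textup{(c)}] How does $R_{\mathrm{sort}}(\bq^m)$ behave for lattice
sources? These include all sources with two letters, which the second part
of Theorem~\ref{thm:sort} does not cover.
\end{enumerate}

\end{document}
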